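# FILLING CYCLES IN A CONVEX BODY: AN ISOPERIMETRIC INEQUALITY WITH NEARLY OPTIMAL DEPENDENCE ON THE CODIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lovász and Simonovits showed that if a hypersurface cuts a convex body in two, then one part has volume at most the area of the cut times the diameter. We study the corresponding question for cycles of codimension $k$, with coefficients in any normed abelian group. Suppose that the uniform distribution on a convex body $K\subseteq\mathbb R^n$ has variance at most 1 in every direction. We prove that every such cycle bounds, relative to the boundary of $K$, a chain of at most $C\sqrt{k\log(en/k)}$ times its volume, where $C$ is an absolute constant. For some such bodies a factor $\sqrt{k+2}$ is necessary. This determines the worst case up to a factor of order $\sqrt{\log(en/k)}$, and up to a constant when $k$ is proportional to $n$.

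## 0. Introduction and preliminaries

In their analysis of a volume algorithm, Lovász and Simonovits (1990) proved the following isoperimetric inequality. If a surface of area $f$ divides a convex body of diameter $d$, then one of the two parts has volume less than $fd$. Kannan, Lovász and Simonovits (1995) replaced $d$ by a constant times the average distance from the centroid. They conjectured that a constant times $\sigma$ suffices, where $\sigma^2$ is the largest variance of the uniform distribution in any direction. The conjecture was proved in 2026; see Bizeul, Klartag and Lehec (2026) and Balasubramanian and Kasiviswanathan (2026).

These results say that a small cycle of codimension one bounds a small region. The same question can be asked in every codimension. Let $F_k(K)$ be the least factor by which the volume of a cycle of codimension $k$ in $K$ bounds the volume needed to fill it. These numbers are the geometric counterparts of the higher expansion constants of a cell complex (Gromov 1998–2010; see Gromov 2010), in the same way as $F_1$ corresponds to conductance.

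The finiteness of $F_k(K)$ goes back to Federer and Fleming (1960). Their method is to take a cone over the cycle from a random point, and it gives constants that grow exponentially with the dimension of the cycle. The related estimates for differential forms also have constants depending on the dimension (Iwaniec and Lutoborski 1993; Chaumont-Frelet, Licht and Vohralík 2025). Dimension-free bounds are known for the $L^2$ norm of forms (Guerini and Savo 2004), but these do not control volume. The bisection method extends to waist inequalities (see Klartag 2017). It does not seem to give fillings, since fillings found in two halves of a body need not match along the cut.

In this paper we prove that

$$F_k(K)\le C\,\sigma\sqrt{k\log(en/k)}\qquad(1\le k\le n).$$

The product of a ball and a cube has $F_k(K)\ge\sigma\sqrt{k+2}$, so the exponent of $k$ is best possible. We also show that the bounds in terms of the diameter and of the mean square distance from the centroid hold in every codimension, with no loss in $k$ or $n$. We do not know whether the logarithm is needed. For $k=1$ and integer or mod 2 coefficients, the theorem of 2026 shows that it is not.

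The filling is swept out by a random deformation. We carry the cycle along the heat flow of the uniform distribution, and at the same time translate it by a Gaussian vector. The expected volume inside $K$ never increases. It may, however, stay almost constant if the cycle lies in an exceptional region where the smoothed distribution has $k$ flat directions. The main work is to construct a vector field that shrinks the cycle there too, at a Gaussian scale that does not grow with $k$. We obtain it by an infimal convolution, which compares each point with a partner that may be far away. A Brunn–Minkowski argument transfers information from the partner to the point.

The flow is a form of the one used by Kim and Milman (2012) and by Klartag and Putterman (2023). For a Gaussian measure, its combination with a random translation is the rotation of Maurey and Pisier (see Pisier 1986).

**Preliminaries.** Throughout, $K\subseteq\mathbb R^n$ is a convex body and $1\le k\le n$. The point $X$ is uniform in $K$, and $G$ is an independent standard Gaussian vector. The letter $N$ denotes a $k$-dimensional subspace and $P_N$ the orthogonal projection onto it. We write $\operatorname{tr}_NA$ and $\det_NA$ for the trace and determinant of the compression of a matrix $A$ to $N$. If $A$ is symmetric, $S_k(A)=\max_N\operatorname{tr}_NA$ is the sum of its $k$ largest eigenvalues.

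Fix a nonzero abelian group with a norm $|\cdot|$, for example $\mathbb Z$, $\mathbb Z_2$ or $\mathbb R$. An *$m$-chain* is a finite sum $Z=\sum g_i\tau_i$, where the $g_i$ are group elements and the $\tau_i$ are distinct Lipschitz maps of the standard $m$-simplex into $\mathbb R^n$. If $w$ is a function of a point and a subspace, put

$$\int_Zw=\sum_i|g_i|\int w\big(\tau_i(a),N_i(a)\big)\,J\tau_i(a)\,da .$$

Here $J\tau_i$ is the $m$-dimensional Jacobian and $N_i(a)$ is the normal space. We set $\operatorname{vol}_K(Z)=\int_Z1_{\operatorname{int}K}$.

**Definition** (Filling constant). A chain is *exterior* if its simplices avoid $\operatorname{int}K$. A *cycle of codimension $k$ in $K$* is an $(n-k)$-chain $Z$ whose boundary is exterior. It is *closed* if $\partial Z=0$. A chain $W$ *fills* $Z$ if $\partial W-Z$ is exterior. Let $\operatorname{Fill}(Z)$ be the infimum of $\operatorname{vol}_K(W)$ over these chains. Then $F_k(K)$ is the least number such that

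$$\operatorname{Fill}(Z)\le F_k(K)\operatorname{vol}_K(Z)$$

for all cycles of codimension $k$ in $K$.

For $k=1$ and coefficients mod 2, a filling of a dividing surface must cover one of its two sides. This is the setting of Lovász and Simonovits.

Suppose that a cycle $Z_t$ is moved by a flow with velocity $u_t$, and that its boundary stays exterior. The usual prism construction gives

$$\operatorname{Fill}(Z_{t_0})\le\operatorname{Fill}(Z_{t_1})+\int_{t_0}^{t_1}\!\int_{Z_t}1_{\operatorname{int}K}\,|P_Nu_t|\,dt .\tag{1}$$

We use Prékopa's theorem, that marginals of log-concave functions are log-concave, and three further results. Let $P(K)$ be the least number such that $\operatorname{Var}h(X)\le P(K)\,\mathsf E|\nabla h(X)|^2$ for all smooth $h$. Let $\sigma^2$ be the largest eigenvalue of $\operatorname{Cov}X$, and let $\rho^2=\mathsf E|X-\mathsf EX|^2$ be its trace.

**Theorem 0.1** (Kannan, Lovász and Simonovits 1995; Klartag 2023). *For an absolute constant $C_1$, we have $P(K)\le C_1\min\{\rho^2,\ \sigma^2\log(en)\}$.*

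**Theorem 0.2** (Klartag and Lehec 2025a). *There is an absolute constant $C_2$ such that every log-concave probability density $f$ on $\mathbb R^k$ with covariance matrix $A$ satisfies*

$$(2\pi e)^{-1}\le(\sup f)^{2/k}(\det A)^{1/k}\le C_2 .$$

The upper bound is the slicing theorem. The lower bound holds because the Gaussian has the largest entropy for a given covariance.

**Theorem 0.3** (Letwin 2026). *If $\xi$ is a log-concave random vector with mean zero and identity covariance, then $\sum_{j,l}(\mathsf E\,\xi_i\xi_j\xi_l)^2\le8$ for every $i$.*

## 1. Moving a cycle along the heat flow

We first reduce the problem to closed cycles.

**Lemma 1.1.** *The number $F_k(K)$ is finite. If $\operatorname{Fill}(Z)\le\lambda\int_Z1_K$ for every closed cycle $Z$ of codimension $k$, then $F_k(K)\le\lambda$.*

*Proof.* Let $Z$ be a cycle in $K$, put $m=n-k$, and let $d$ be the diameter of $K$. Almost every $x\in\operatorname{int}K$ lies off $Z$. Dilating $Z$ from such a point eventually makes it exterior, and points outside $\operatorname{int}K$ stay outside. By (1),

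$$\operatorname{Fill}(Z)\le\int_Z1_{\operatorname{int}K}(y)\,d^{m+1}|y-x|^{-m}.$$

Since $m<n$, averaging over $x\in K$ proves the first assertion.

For the second, assume $0\in\operatorname{int}K$ and put $Z'=(1+\eta)Z$. Then

$$\operatorname{Fill}(Z)\le\operatorname{Fill}(Z')+O(\eta),\qquad\int_{Z'}1_K\le(1+\eta)^m\operatorname{vol}_K(Z).$$

The chain $\partial Z'$ lies in $\mathbb R^n\setminus K$, which has no reduced homology in dimensions below $n-1$. So we can make $Z'$ closed by adding a chain disjoint from $K$. Apply the hypothesis and let $\eta\to0$. ∎

For $s>0$ let $p_s=e^{-U_s}$ be the density of $X+sG$. Given $X+sG=y$, the point $X$ has density proportional to $1_K(x)\exp(-|x-y|^2/2s^2)$. Let $a_s(y)$ be the mean of this conditional distribution and $A_s(y)$ its covariance. Differentiation gives

$$\nabla U_s=\frac{y-a_s}{s^2},\qquad\nabla^2U_s=\frac1{s^2}\Big(I-\frac{A_s}{s^2}\Big).$$

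By Prékopa's theorem $U_s$ is convex, so $A_s\preceq s^2I$. Hence

$$c_s(y,N)=k-s^{-2}\operatorname{tr}_NA_s(y)$$

is nonnegative. The field $v_s=(y-a_s)/s=s\nabla U_s$ satisfies $\partial_sp_s+\operatorname{div}(p_sv_s)=0$, which is the heat equation.

For a vector field $b$, put

$$\Theta_sb\,(y,N)=\operatorname{tr}_{N^\perp}Db(y)-\nabla U_s(y)\cdot b(y).$$

This is the relative rate at which $b$ changes the $p_s$-weighted volume of a surface element with normal space $N$.

Let $Z$ be a closed cycle and $0<\varepsilon<T$. Starting with $Z_\varepsilon=Z$, move it for $\varepsilon\le s\le T$ with velocity $v_s+b_s/s$. The *correcting field* $b_s$ is assumed to be smooth and of at most linear growth in $y$, and piecewise constant in $s$. The heat equation gives $\partial_s\log p_s+\Theta_sv_s=-\operatorname{tr}_NDv_s=-c_s/s$. Thus the quantity

$$M(s)=\operatorname{vol}(K)\int_{Z_s}p_s=\mathsf E\operatorname{vol}_K(Z_s-sG)$$

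satisfies

$$M'(s)=\frac{\operatorname{vol}(K)}s\int_{Z_s}(\Theta_sb_s-c_s)\,p_s .\tag{2}$$

**Lemma 1.2.** *We have*

$$\operatorname{Fill}(Z)\le\varepsilon\sqrt n\int_Z1+\operatorname{vol}(K)\int_\varepsilon^T\!\int_{Z_s}\Big(\sqrt{\operatorname{tr}_NA_s}+|b_s|\Big)p_s\,\frac{ds}s+F_k(K)\,M(T).$$

*Moreover, $\limsup_{\varepsilon\to0}M(\varepsilon)\le\int_Z1_K$.*

*Proof.* Fix $G$. First translate $Z$ to $Z-\varepsilon G$, then follow the cycles $Z_s-sG$, and finally fill $Z_T-TG$. Apply (1) and take expectations. The first and last steps give the first and last terms of the bound.

In the middle step, a point $y$ of $Z_s$ contributes $1_K(y-sG)\,|P_N(v_s+b_s/s-G)|$. For any nonnegative function $w$,

$$\mathsf E\big[1_K(y-sG)\,w(G)\big]=\operatorname{vol}(K)\,p_s(y)\,\mathsf E\big[w(G)\mid X+sG=y\big].$$

Under this conditioning $v_s(y)-G=(X-a_s(y))/s$. The Cauchy–Schwarz inequality now gives the middle term.

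Finally, $M(\varepsilon)=\int_Z\operatorname{Prob}(y-\varepsilon G\in K)$. The integrand is at most 1 and tends to 0 outside $K$. ∎

## 2. An isoperimetric inequality

The following is our main theorem.

**Theorem 2.1.** *There is an absolute constant $C$ such that for every convex body $K\subseteq\mathbb R^n$, every $1\le k\le n$ and every normed coefficient group,*

$$F_k(K)\le C\min\Big\{\sigma\sqrt{k\log(en/k)},\ \rho\Big\}.$$

We derive it from a criterion that involves only an average of the conditional covariance.

**Theorem 2.2.** *There is an absolute constant $\delta>0$ with the following property. Suppose that $s_0>0$ and that*

$$\mathsf E\,S_k\big(A_s(X+sG)\big)\le\delta ks^2\tag{3}$$

*for all $s_0\le s\le2s_0$. Then $F_k(K)\le16\sqrt{P(K)}+48\sqrt k\,s_0$.*

To get the bound $C\rho$, note that the left side of (3) is at most $\mathsf E\operatorname{tr}A_s\le\rho^2$. So we may take $s_0^2=\rho^2/(\delta k)$ and use Theorem 0.1.

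For the other bound, scale so that $\sigma=1$. By Theorem 3.1 below we may take $s_0^2=\max\{576,3/\delta\}\log(en/k)$. Since $k\log(en/k)\ge\log(en)$, Theorem 0.1 again takes care of $P(K)$. Thus Theorem 2.1 follows.

Theorem 2.2 is proved in Sections 3–5. Before that we give the lower bound, and treat a case in which no correcting field is needed.

**Theorem 2.3.** *Let $K=B\times Q$, where $B\subseteq\mathbb R^k$ is the ball of radius $R$ about the origin and $Q\subseteq\mathbb R^{n-k}$ is a cube. Then $F_k(K)\ge R$.*

*Proof.* Let $Z$ be $\{0\}\times Q$ with a coefficient $g\ne0$, and let $W$ fill $Z$. The map $\pi(u,z)=(|u|,z)$ into $\mathbb R^{1+n-k}$ is 1-Lipschitz. The preimage of the open box $(-R,R)\times\operatorname{int}Q$ is $\operatorname{int}K$.

Inside this box, the full-dimensional chain $\pi W$ has boundary $\pi Z$. Its multiplicity is therefore constant on each half of the box, and the two values differ by $\pm g$. On the negative half it is 0. By the area formula, $\operatorname{vol}_K(W)\ge|g|R\operatorname{vol}(Q)=R\operatorname{vol}_K(Z)$. ∎

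For $R=\sqrt{k+2}$ and $Q=[-\sqrt3,\sqrt3]^{n-k}$ the covariance is the identity, which gives the lower bound stated in the introduction. Shrinking $Q$ shows that the bound $C\rho$ has the right order for every $k$.

**Theorem 2.4.** *If $K$ has diameter $d$, then $F_k(K)<d$ for every $k$.*

*Proof.* Let $X',X''$ be independent samples from the conditional distribution given $X+sG=y$. The vector $P_N(X'-X'')$ has an even log-concave density on a $k$-dimensional ball of radius $d$. This density is nonincreasing along rays, so its second moment is at most $d^2k/(k+2)$. Therefore $\operatorname{tr}_NA_s\le\min\{ks^2,R^2\}$, where $R^2=d^2k/(2k+4)$.

Take $b_s=0$, and put $s_1=R/\sqrt k$ and $u=s_1/s$. By (2), $M$ is nonincreasing. For $s\ge s_1$ we have $c_s\ge k(1-u^2)$, and so

$$M(s)\le M(\varepsilon)\big(ue^{(1-u^2)/2}\big)^k .$$

Let $T\to\infty$ and $\varepsilon\to0$ in Lemma 1.2. With Lemma 1.1 this gives

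$$F_k(K)\le d\sqrt{\frac k{2k+4}}\,(1+I_k),\qquad I_k=\int_0^1\big(ue^{(1-u^2)/2}\big)^k\frac{du}u .$$

The sequence $I_k$ decreases, and $I_1<1.42$, $I_2<0.86$, $I_3<0.66$, $I_6<0.43$, $I_8<0.37$. These values show that the coefficient of $d$ is less than 1 for every $k$. ∎

## 3. The covariance of conditional distributions

We need two facts about $A_s$. The first concerns a typical point. The method is that of Guan (2024) and of Klartag and Lehec (2025b), and Theorem 0.3 makes it short.

**Theorem 3.1.** *If $\sigma\le1$ and $s^2\ge576\log(en/k)$, then $\mathsf E\,S_k\big(A_s(X+sG)\big)\le3k$.*

*Proof.* Let $\Sigma_t$ be the covariance of $X$ given $tX+B_t$, where $B_t$ is an independent Brownian motion. At $t=s^{-2}$ it has the distribution of $A_s(X+sG)$. This is the covariance process of the stochastic localization of Eldan (2013). It satisfies

$$d\Sigma_t=\sum_lH_l\,dW_l-\Sigma_t^2\,dt,$$

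where $W$ is a standard Brownian motion and the entries $(H_l)_{ij}$ are the third central moments of the conditional distribution (see Bizeul and Klartag 2025, Section 2). All coefficients are bounded, because $K$ is bounded.

Put $q=s^2/288\ge2$, and let

$$f(u)=\log\big(1+e^{q(u-2)}\big),\qquad\theta=f'/q .$$

The function $\theta$ is increasing, $f''=q^2\theta(1-\theta)$, and $f\ge\max\{\theta,(u-2)_+\}$. For $u\ge0$ we have $u^2(1-\theta(u))\le4$ and $u\theta(u)\le3f(u)$.

Work in an eigenbasis of $\Sigma_t$, with eigenvalues $\alpha_i$. Write $(H_l)_{ij}=\sqrt{\alpha_i\alpha_j\alpha_l}\;T_{ijl}$. The tensor $T$ is symmetric, and $\sum_{j,l}T_{ijl}^2\le8$ by Theorem 0.3. By Itô's formula, and since $f'\ge0$, the drift of $\operatorname{tr}f(\Sigma_t)$ is at most

$$\frac12\sum_{i,j,l}\frac{f'(\alpha_i)-f'(\alpha_j)}{\alpha_i-\alpha_j}\,\alpha_i\alpha_j\alpha_l\,T_{ijl}^2 .$$

The quotient is read as $f''(\alpha_i)$ when $\alpha_i=\alpha_j$.

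Apply Cauchy's mean value theorem to $f'(u)$ and $-1/u$. It shows that the quotient times $\alpha_i\alpha_j$ equals $u^2f''(u)$ for some $u$ between $\alpha_i$ and $\alpha_j$. If $\alpha=\max\{\alpha_i,\alpha_j,\alpha_l\}$, then

$$u^2f''(u)\,\alpha_l\le4q^2\theta(\alpha)\alpha\le12q^2\big(f(\alpha_i)+f(\alpha_j)+f(\alpha_l)\big).$$

So the drift is at most $144q^2\operatorname{tr}f(\Sigma_t)$. Initially $\operatorname{tr}f(\Sigma_0)\le ne^{-q}$. At $t=s^{-2}$, Gronwall's inequality gives

$$\mathsf E\operatorname{tr}f(\Sigma_t)\le ne^{-q+144q^2t}=ne^{-q/2}\le k .$$

It remains to note that $S_k(\Sigma_t)\le2k+\operatorname{tr}f(\Sigma_t)$. ∎

A cycle may avoid typical points altogether, so we must compare the covariances at two arbitrary points. In the rest of this section and in the next, $s$ is fixed and we drop it from the notation. Put

$$\beta(x,z)=\big(\nabla U(z)-\nabla U(x)\big)\cdot(z-x)\ge0 .$$

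**Lemma 3.2.** *With $C_3=32\pi eC_2$, we have for all $x,z$ and $N$*

$$\big({\det}_NA(z)\big)^{1/k}\le C_3\,e^{\beta(x,z)/k}\big({\det}_NA(x)\big)^{1/k}.$$

*Proof.* Let $f(y,\xi)$ be the joint density of $X+sG$ and $P_NX$. It is log-concave. Put $m(y)=\sup_\xi f(y,\xi)$ and $w=(x+z)/2$. For $\xi_0,\xi\in N$,

$$f\Big(w,\frac{\xi_0+\xi}2\Big)\ge\sqrt{f(x,\xi_0)f(z,\xi)}\ge\sqrt{\frac{f(x,\xi_0)}{m(z)}}\;f(z,\xi).$$

Integrating over $\xi$ and taking the supremum over $\xi_0$, we get $2^kp(w)\ge\sqrt{m(x)/m(z)}\;p(z)$.

The number $\omega(y)=m(y)/p(y)$ is the supremum of the conditional density of $P_NX$ given $y$. In terms of $\omega$, the last inequality reads

$$\frac{\omega(x)}{\omega(z)}\le4^k\exp\big(U(x)+U(z)-2U(w)\big).$$

Bounding $U(w)$ from below by the tangent planes at $x$ and at $z$, we see that the exponent is at most $\beta(x,z)/2$. Now apply the upper bound of Theorem 0.2 at $z$ and the lower bound at $x$. ∎

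The Euclidean distance between $x$ and $z$ does not appear in the lemma, and $\beta$ may be of order $k$ at the price of a constant factor. This is why the scale $s$ need not grow with $k$.

Put $\delta_1=1/(2e^4C_3)$. Call a point $x$ *good* if $S_k(A(x))<\delta_1ks^2$.

**Corollary 3.3.** *If $x$ is good and $\beta(x,z)\le4k$, then $c(z,N)\ge1/2$ for every $N$.*

*Proof.* By the inequality between the arithmetic and geometric means, $(\det_NA(x))^{1/k}\le\delta_1s^2$. Lemma 3.2 gives $(\det_NA(z))^{1/k}\le s^2/2$. So the compression of $A(z)$ to $N$ has an eigenvalue at most $s^2/2$. Its other eigenvalues are at most $s^2$. ∎

## 4. The correcting field

We now fix the constant in Theorem 2.2 as $\delta=\delta_1/24$. Write $Y=X+sG$, let $\nu$ be its distribution, and put $L=\Delta-\nabla U\cdot\nabla$.

**Theorem 4.1.** *Suppose that (3) holds for $s$, and let $D^2\ge P(K)+s^2$. For every closed ball $\Omega$ there is a smooth vector field $b$ on $\mathbb R^n$ such that*

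$$\Theta b\,(z,N)-c(z,N)<-\frac15-\frac{|b(z)|^2}{2D^2}\qquad(z\in\Omega,\ \text{all }N),\tag{4}$$

$$|b(z)|\le|z|+(\mathsf E|Y|^2)^{1/2}+D+1\qquad(z\in\mathbb R^n).\tag{5}$$

*Proof.* The construction has five steps.

(a) Choose a smooth function $0\le r\le1$ that equals 1 at all points that are not good, and vanishes where $S_k(A)\le\delta_1ks^2/2$. By (3) and Markov's inequality, $\int r\,d\nu\le1/12$.

(b) Poincaré constants are subadditive under independent sums, so $\operatorname{Var}_\nu h\le D^2\int|\nabla h|^2d\nu$. Splitting $h$ into its mean and the remainder, we get

$$\int rh^2\,d\nu\le\frac16\int h^2\,d\nu+2D^2\int|\nabla h|^2\,d\nu .$$

Consequently the bounded symmetric form

$$\mathcal Q(h,g)=\int\big(16D^2\,\nabla h\cdot\nabla g+(1-4r)hg\big)\,d\nu$$

on the Sobolev space $H^1(\nu)$ satisfies $\mathcal Q(h,h)\ge\int(8D^2|\nabla h|^2+h^2/3)\,d\nu$. By the Lax–Milgram theorem, there is an $h$ with $\mathcal Q(h,g)=\int g\,d\nu$ for all $g$. It is smooth by elliptic regularity, and

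$$-16D^2Lh+(1-4r)h=1 .$$

We have $\mathcal Q(h-1,g)=4\int rg\,d\nu$. For $g=(1-h)_+$ this gives $-\mathcal Q(g,g)\ge0$, so $h\ge1$. Also $\int h\,d\nu=\mathcal Q(h,h)\ge\frac13(\int h\,d\nu)^2$, so $\int h\,d\nu\le3$.

Put $\psi=-16kD^2\log h$. Then $\psi\le0$, and Jensen's inequality gives $\int\psi\,d\nu\ge-18kD^2$. The equation for $h$ gives

$$L\psi=k\Big(\frac1h-1+4r\Big)+\frac{|\nabla\psi|^2}{16kD^2}\ge k(4r-1)+\frac{|\nabla\psi|^2}{16kD^2}.\tag{6}$$

(c) Inequality (6) controls a full Laplacian, whereas $\Theta$ involves a trace over an arbitrary subspace of codimension $k$. To pass from one to the other, define

$$\varphi(z)=\min_x\Big(\frac12|z-x|^2-\psi(x)\Big).$$

This device is familiar from the theory of viscosity solutions (see Crandall, Ishii and Lions 1992). The minimum exists because $\psi\le0$.

The function $\varphi(z)-|z|^2/2$ is concave. By Alexandrov's theorem, $\varphi$ has a second order Taylor expansion at almost every $z$. Fix such a $z$, and let $x$ be a minimizer. The function

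$$(z',x')\mapsto\frac12|z'-x'|^2-\psi(x')-\varphi(z')$$

is nonnegative and vanishes at $(z,x)$. Hence $\nabla\varphi(z)=z-x=-\nabla\psi(x)$. For a unit vector $e$, the second order conditions in the directions $(e,e)$ and $(0,e)$ are

$$\partial_e^2\varphi(z)+\partial_e^2\psi(x)\le0,\qquad\partial_e^2\psi(x)\le1 .$$

Sum the first over an orthonormal basis of $N^\perp$ and the second over an orthonormal basis of $N$. This gives $\operatorname{tr}_{N^\perp}\nabla^2\varphi(z)+\Delta\psi(x)\le k$. Adding the first order terms, we obtain

$$\Theta(\nabla\varphi)(z,N)\le k-L\psi(x)-\beta(x,z).\tag{7}$$

(d) Put $b_0=\nabla\varphi/(8k)$. By (6) and (7),

$$\Theta b_0(z,N)-c(z,N)\le\frac14-\frac{|b_0(z)|^2}{2D^2}-\Big(\frac{r(x)}2+\frac{\beta(x,z)}{8k}+c(z,N)\Big).$$

The three terms in parentheses are nonnegative, and one of them is at least $1/2$. It is the first if $x$ is not good, and the second if $\beta(x,z)\ge4k$. In the remaining case it is the third, by Corollary 3.3. Thus for almost every $z$ and all $N$,

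$$\Theta b_0(z,N)-c(z,N)\le-\frac14-\frac{|b_0(z)|^2}{2D^2}.\tag{8}$$

The minimum defining $\varphi(z)$ is at most the average with respect to $\nu$. Since $\psi(x)\le0$, it follows that

$$|\nabla\varphi(z)|^2=|z-x|^2\le\mathsf E|z-Y|^2+36kD^2 .$$

In particular, $|b_0(z)|\le|z|+(\mathsf E|Y|^2)^{1/2}+D$.

(e) Let $b=b_0*\chi$, where $\chi$ is a smooth probability density supported in the ball of radius $\eta\le1$ about the origin. Then (5) holds.

The pointwise Hessian of $\varphi$ is the density of the absolutely continuous part of its distributional Hessian. The singular part is negative semidefinite (Evans and Gariepy 1992, Chapter 6). So for each fixed $N$, (8) implies

$$\operatorname{tr}_{N^\perp}Db\le\Big(\nabla U\cdot b_0+c(\cdot,N)-\frac14-\frac{|b_0|^2}{2D^2}\Big)*\chi .$$

By Jensen's inequality, $|b_0|^2*\chi\ge|b|^2$. On a bounded neighborhood of $\Omega$, the field $b_0$ is bounded, and $\nabla U$ and $c(\cdot,N)$ are uniformly continuous, uniformly in $N$. Hence (4) holds if $\eta$ is small enough. ∎

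## 5. Analysis of the deformation

We now prove Theorem 2.2. Put $D^2=P(K)+4s_0^2$. Let $Z$ be a closed cycle and let $0<\varepsilon<s_0$. We move $Z$ as in Section 1, up to time $T=2s_0$.

For $s<s_0$ take $b_s=0$. By (2), $M$ does not increase in this phase.

For $s_0\le s\le2s_0$ we use the fields of Theorem 4.1. Since $a_s(y)\in K$, inequality (5) bounds the velocity $v_s+b_s/s$ by a fixed affine function of $|y|$. This function does not depend on $\Omega$. We can therefore choose in advance a ball $\Omega$ that will contain $Z_s$ throughout the second phase.

For each $s\in[s_0,2s_0]$, Theorem 4.1 supplies a field satisfying (4) on $\Omega$. The inequality is strict, and the pairs $(z,N)$ range over a compact set. So the same field satisfies (4) for all nearby values of $s$. By compactness of the interval, we can choose $b_s$ piecewise constant in $s$ so that (4) always holds. Then (2) gives

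$$-M'(s)\ge\frac{\operatorname{vol}(K)}s\int_{Z_s}\Big(\frac15+\frac{|b_s|^2}{2D^2}\Big)p_s\qquad(s_0\le s\le2s_0).\tag{9}$$

Apart from the initial translation, the bound in Lemma 1.2 has three parts.

(i) *The random translation.* We have $\operatorname{tr}_NA_s\le ks^2$, and $M$ is nonincreasing in both phases. So this part is at most $2s_0\sqrt k\,M(\varepsilon)$.

(ii) *The correcting field.* For every vector $b$ we have $|b|\le2D\big(\frac15+\frac{|b|^2}{2D^2}\big)$. By (9), this part is at most $2D\big(M(s_0)-M(2s_0)\big)\le2D\,M(\varepsilon)$.

(iii) *The remaining cycle.* By (9), $M'(s)\le-M(s)/(5s)$ in the second phase. So this part is at most $2^{-1/5}F_k(K)\,M(\varepsilon)$.

Let $\varepsilon\to0$ and apply Lemma 1.1. We obtain

$$F_k(K)\le2\sqrt k\,s_0+2D+2^{-1/5}F_k(K).$$

Since $F_k(K)$ is finite and $1-2^{-1/5}>1/8$,

$$F_k(K)\le16\big(\sqrt k\,s_0+D\big)\le16\sqrt{P(K)}+48\sqrt k\,s_0 .$$

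This proves Theorem 2.2, and with it Theorem 2.1. ∎

## 6. Concluding remarks

1. It is natural to ask whether $F_k(K)\le C\sigma\sqrt k$ for all $k$. Theorem 2.1 gives this when $k$ is at least a fixed fraction of $n$. By the results of 2026 we have $P(K)\le C\sigma^2$, so the only source of the logarithm is the scale required in Theorem 3.1. We do not expect that scale to be improvable, since a point with independent exponential coordinates typically has $k$ coordinates of size $\log(n/k)$. Removing the logarithm would then require a different deformation.

2. By Theorems 2.3 and 2.4, the supremum of $F_k(K)/d$ over convex bodies of diameter $d$ lies between $1/2$ and $1$. For dividing hypersurfaces it is $1/2$ (Dyer and Frieze 1991). We do not know whether the same is true in every codimension.

3. Lovász and Simonovits used their inequality to bound the conductance of the lattice graph of a convex body. One may ask in the same way about the higher expansion of its complex of lattice cubes. Replacing a filling by a cubical one in the standard way loses a factor that depends on $n$, and it would be interesting to avoid this loss.
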